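# Order Barriers for Sparse Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent at which Barron functions can be approximated by two-layer ReLU networks with $W$ nonzero weights and path norm at most $K$ times the Barron norm. The exponent depends on the constant $K$, and it jumps exactly at the odd integers. If $2r-1\le K<2r+1$ and the input dimension $d$ is at least $W$, the worst-case squared error is of order $W^{-r/(r+1)}$. If $d$ is any fixed power of $W$, it is $W^{-1+o(1)}\min\{d^{1/r},W^{1/(r+1)}\}$. We deduce a priori estimates of the population risk for sparse networks with path norm regularization. The barriers also appear in the trained model: for a suitable convex target, its path norm passes through plateaus near $1,3,5,\dots$ times the Barron norm as the regularization decreases.

## 1. Introduction

A recurring problem in numerical analysis is to decide how much accuracy is compatible with a given amount of stability. Godunov's theorem is the model answer: a monotone linear scheme for advection is at most first order, so higher order requires negative coefficients [11]. For two-layer networks, the natural measure of stability is the path norm [16], which controls the generalization gap. We show that it has order barriers of its own.

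Our starting point is the a priori analysis of E, Ma and Wu [5]. It rests on an approximation theorem with two conclusions. A function $f$ on $[-1,1]^d$ with Barron norm $\gamma(f)$ has an approximant of width $m$ such that
$$
\mathbb E_x|f(x)-f(x;\theta)|^2\le \frac{3\gamma(f)^2}{m},\qquad \|\theta\|_{\mathcal P}\le 2\gamma(f).
\tag{1.1}
$$
The resulting risk bound depends on the dimension only through $\ln d$. However, the network has $W=md$ inner weights, so in terms of weights the approximation rate is $d/W$. This raises a question. *Do the two conclusions in (1.1) remain compatible when we count weights instead of neurons, and does the constant 2 matter?*

They are not compatible, and the constant determines the rate. With a budget of $2\gamma(f)$, or $2.99\gamma(f)$, the best dimension-free rate is $W^{-1/2}$. With $3\gamma(f)$ it is $W^{-2/3}$, and the next improvement comes at $5\gamma(f)$.

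Our contributions are as follows.

- We find the optimal exponent for every fixed norm budget and every polynomial relation between $d$ and $W$. The main work is a lower bound with the exact thresholds, valid for arbitrary connectivity, signs and biases.
- We identify the cause. Even for a positive combination of neurons, each improvement of the exponent requires one more unit of negative outer weight and one more unit of positive outer weight.
- We give an a priori estimate for the sparse regularized estimator, and show that the same integers appear in its trained weights.

## 2. Related work

### 2.1 Counting neurons

The rate $1/m$ comes from the sampling argument of Maurey [18] and Barron [2], and it already holds with path norm $\gamma(f)$. In fixed dimension it can be improved [15, 13]. Siegel and Xu [19] found the sharp squared error $m^{-1-3/d}$ on the Euclidean ball for networks with bounded coefficients. For other smoothness classes, bounding the coefficients can change the rate [14]. These results compare bounded and unbounded coefficients. Here the exponent depends on the numerical value of the bound.

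### 2.2 Counting weights

The closest work is that of Klusowski and Barron [13], who sample first the neurons and then the inputs of each neuron. Their sharpest sparse bound concerns the squared ReLU. For ReLU, two-stage sampling with $m$ neurons and $k$ inputs per neuron gives squared error $O(1/m+1/k)$, hence $O(W^{-1/2})$. Related sampling arguments give covering numbers for deeper networks [4, 3].

Our upper bound replaces two-stage sampling by the multilevel Monte Carlo method of Heinrich [12] and Giles [7], in its standard form for nested expectations [8, 10]. We only add an account of the path norm. The lower bound shows that no other network uses its norm budget more efficiently. Table 1 compares the rates.

| | path norm $/\,\gamma(f)$ | squared error | type |
|---|---|---|---|
| dense neurons [5] | $2$ | $d/W$ | upper bound |
| two-stage sampling [13] | $1$ | $W^{-1/2}$ | upper bound |
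| this paper, $d\ge W$ | $[2r-1,\,2r+1)$ | $W^{-r/(r+1)}$ | sharp up to constants |
| this paper, $d=W^\alpha$ | $[2r-1,\,2r+1)$ | $\min\{d^{1/r},W^{1/(r+1)}\}/W$ | sharp up to $W^{o(1)}$ |

*Table 1. Rates in the number $W$ of nonzero weights.*

## 3. Preliminaries

Let $X=[-1,1]^d$ and $\sigma(t)=\max\{t,0\}$. A two-layer network of any finite width is
$$
f(x;\theta)=\sum_k a_k\sigma(w_k\cdot x).
$$
By homogeneity we always take $\|w_k\|_1=1$. Define
$$
\|\theta\|_\pm=\sum_k\max\{\pm a_k,0\},\qquad
\|\theta\|_{\mathcal P}=\|\theta\|_++\|\theta\|_-,\qquad
\|\theta\|_0=\sum_k\|w_k\|_0 ,
$$
where $\|w\|_0$ counts nonzero entries. The total number of nonzero parameters is at most $2\|\theta\|_0$.

As in [5], a bias is the weight of an input that equals $1$. All distributions in our lower bounds have such an input. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and $\lesssim$ for inequality up to a universal constant.

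For the learning problem, let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x\sim\rho$, $y\in[0,1]$ and $f^*(x)=\mathbb E[y\mid x]$. Let $T$ denote truncation to $[0,1]$. The population risk is $L(\theta)=\frac12\mathbb E(Tf(x;\theta)-y)^2$, and $\hat L_n$ is its empirical version.

**Definition 3.1.** For $\lambda>0$, the sparse regularized estimator $\hat\theta_{W,\lambda}$ is any minimizer of
$$
\hat L_n(\theta)+\lambda(\|\theta\|_{\mathcal P}+1)\qquad\text{subject to}\quad\|\theta\|_0\le W .
$$

This is the estimator of [5], with the constraint on width replaced by a constraint on weights. A minimizer exists because there are at most $W$ neurons, the constraint is closed, and the objective is coercive in the $a_k$. We set $\lambda_n=4\sqrt{2\ln(2d)/n}$.

### 3.1 Barron space

The Barron norm $\gamma(f)$ is the least total variation of a signed measure $\mu$ on $\{\|w\|_1=1\}$ such that
$$
f(x)=\int\sigma(w\cdot x)\,d\mu(w)\qquad\text{on }X.
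$$
The minimum is attained by weak-\* compactness. This norm equals each of the norms $\gamma_p$, $p\ge1$, of [5]; see [6]. We study
$$
E_d(W,K)=\sup_\rho\ \sup_{\gamma(f)\le1}\ \inf\big\{\|f(\cdot;\theta)-f\|_\rho^2:\ \|\theta\|_0\le W,\ \|\theta\|_{\mathcal P}\le K\big\},
$$
where $\rho$ ranges over probability measures on $X$. The approximating network may depend on both $f$ and $\rho$.

### 3.2 Approximation property

For real $B,W\ge1$, put
$$
\varepsilon_0(B,W)=1,\qquad \varepsilon_r(B,W)=\frac{\min\{B^{1/r},\,W^{1/(r+1)}\}}{W}\quad(r\ge1).
$$

**Theorem 3.2.** Let $\gamma(f)<\infty$, let $\rho$ be any distribution on $X$, and let $r,W\ge1$ be integers. There is a network with $\|\tilde\theta\|_0\le W$ such that
$$
\|f(\cdot;\tilde\theta)-f\|_\rho^2\le16r^2\gamma(f)^2\,\varepsilon_r(d,W),\qquad
\|\tilde\theta\|_{\mathcal P}\le(2r-1)\gamma(f).
$$

The proof is in Appendix A. One starts with many very sparse neurons and corrects them $r-1$ times, using fewer and denser neurons each time. A correction is an average of differences of two neurons, so it costs $2\gamma(f)$ in path norm.

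## 4. Main results

**Theorem 4.1 (Order barriers).** Let $r\ge1$ be an integer, $2r-1\le K<2r+1$, and $\tau>0$. There are $c,W_0>0$, depending only on $K$ and $\tau$, such that for all $W\ge W_0$ and $d\ge W^\tau$,
$$
c\,\varepsilon_r(dW^{-\tau},W)\ \le\ E_d(W,K)\ \le\ 16r^2\,\varepsilon_r(d,W).
$$

Taking $\tau=1/(r+1)$ gives, with constants depending only on $K$,
$$
E_d(W,K)\asymp W^{-r/(r+1)}\qquad\text{for }d\ge W\ge W_0 .
$$
For $d=\lceil W^\alpha\rceil$ with $\alpha>0$ fixed, letting $\tau\to0$ gives
$$
E_d(W,K)=W^{-\beta_r+o(1)},\qquad \beta_r=1-\min\Big\{\frac\alpha r,\ \frac1{r+1}\Big\}.
\tag{4.1}
$$

Thus no fixed budget attains the Monte Carlo rate $1/W$. The barriers persist when $W$ is a large power of $d$. For instance, if $\alpha\le1/2$ and $K<3$, the dense networks in (1.1) already have the optimal exponent. At $K=3$ their rate $d/W$ improves to $\sqrt d/W$.

### 4.1 The necessity of cancellation

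Call $f$ a *positive average* if it is a convex combination of neurons $\sigma(w\cdot x)$ with $w\ge0$ and $\|w\|_1=1$. Such a function is convex and takes values in $[0,1]$. Since $f(1,\dots,1)=1$, it has $\gamma(f)=1$.

The lower bound in Theorem 4.1 follows from a stronger statement, in which one target exhibits any prescribed number of barriers.

**Theorem 4.2 (Cancellation).** Fix an integer $r_0\ge0$ and numbers $K_0\ge1$, $\Delta\in(0,1)$, $\tau>0$. There are $c,W_0>0$ such that, whenever $W\ge W_0$ and $d\ge W^\tau$, there are a positive average $f$ and a distribution $\rho$ with the following property.

Let $0\le r\le r_0$, $\|\theta\|_0\le W$, $\|\theta\|_{\mathcal P}\le K_0$ and $c_0\in\mathbb R$. If
$$
\|f(\cdot;\theta)+c_0-f\|_\rho^2\le c\,\varepsilon_r(dW^{-\tau},W),
$$
then
$$
\|\theta\|_+\ge r+1-\Delta\qquad\text{and}\qquad\|\theta\|_-\ge r-\Delta .
$$
Under $\rho$, one input coordinate is identically $1$.

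### 4.2 A priori estimates

**Theorem 4.3.** Let $\gamma=\gamma(f^*)<\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $W\ge1$ and $\lambda\ge2\lambda_n$,
$$
\|Tf(\cdot;\hat\theta_{W,\lambda})-f^*\|_\rho^2\ \lesssim\ \min_{r\ge1}\Big\{r^2\gamma^2\varepsilon_r(d,W)+r\lambda\gamma\Big\}+\lambda+\sqrt{\frac{\ln(4/\delta)}n}.
$$

The estimator does not need to know $r$. For fixed $r$ and $\lambda\asymp\lambda_n$, it attains the risk $O(\sqrt{\ln(2d)/n})$ of [5] with $n^{(r+1)/(2r)}$ weights, whatever the dimension. The dense construction uses about $d\sqrt n$ weights.

### 4.3 Plateaus of the trained norm

The odd integers also describe the minimizers themselves. Let $\beta_r$ be as in (4.1), with $\beta_0=0$. This sequence is strictly increasing.

**Theorem 4.4.** Fix $\alpha,\tau,\Delta>0$ and an integer $r_0\ge1$. For all large $W$ and $d=\lceil W^\alpha\rceil$, there are a distribution $\rho$ and a target $f^*:X\to[0,1]$, which is a positive combination of neurons, with the following property.

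Let $n\ge W^2$, and let the labels have any conditional law on $[0,1]$ with mean $f^*$. With probability at least $1-1/W$, for all $1\le r\le r_0$ and all $\lambda$ with
$$
W^{-\beta_r+\tau}\le\lambda\le W^{-\beta_{r-1}-\tau},
\tag{4.2}
$$
every minimizer satisfies
$$
\left|\frac{\|\hat\theta_{W,\lambda}\|_+}{\gamma(f^*)}-r\right|\le\Delta,\qquad
\left|\frac{\|\hat\theta_{W,\lambda}\|_-}{\gamma(f^*)}-(r-1)\right|\le\Delta .
$$

On the $r$-th window, the trained path norm is therefore close to $(2r-1)\gamma(f^*)$. This happens even with noiseless labels and arbitrarily many samples. It is caused by counting weights, as Remark 5.4 shows.

## 5. Proofs

### 5.1 Locating the neurons of a network

We divide the inputs into $D$ groups and construct linear functionals that record which groups a neuron uses. To obtain exact thresholds, every neuron must register with mass at most $1$, and some neuron must register with mass almost $1$. To handle $d\ll W$, we index the functionals by $q$-element sets of groups.

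Let $\mathcal I$ be the family of $q$-element subsets of $\{1,\dots,D\}$. For $V\in\mathbb R^{\mathcal I}$ and $S\subset\mathcal I$, write $V(S)=\sum_{I\in S}V_I$.

Let $t\in\{-1,0,1\}^D$ be the following random vector. Draw $p$ uniformly from $[1/4,1/2]$. Given $p$, the coordinates are independent, and each equals $1$ or $-1$ with probability $p/2$ apiece.

**Lemma 5.1.** Fix $q\ge1$. For every $D\ge q$ there is a linear map $\Psi$ from functions on $\{-1,0,1\}^D$ to $\mathbb R^{\mathcal I}$ that vanishes on constants, commutes with permutations of the coordinates, and has the properties below. Here $\psi(u,y)=\Psi[t\mapsto\sigma(u\cdot t+y)]$, $\|u\|_1\le1$, $\eta\in(0,1)$, and $C$ depends only on $q$.

- **(a)** $\|\Psi F\|_2+|(\Psi F)(\mathcal I)|\le C(\mathbb EF(t)^2)^{1/2}$ for every $F$.
- **(b)** $\psi(u,0)$ has nonnegative entries, and $\|\psi(u,0)\|_1\le\|u\|_1$.
- **(c)** $\|\psi(u,y)-\psi(u,0)\|_1\le C|y|$, and $\psi(u,y)=0$ for $|y|\ge1$.
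- **(d)** Outside some family of at most $\eta^{-2q}$ sets, $\psi(u,0)$ has mass at most $C\eta$.
- **(e)** If $D\ge D_0(q,\eta)$, there is $u^*\ge0$ with $\|u^*\|_1=1$ and $\|\psi(u^*,0)\|_1\ge1-\eta$.

The proof is in Appendix B.

### 5.2 Proof of the order barriers

Each group of inputs will carry a weak signal hidden in independent noise. To detect a signal of size $h$, a neuron needs about $h^{-2}$ weights. Hence the part of the network that is active at scale $h$ occupies only about $Wh^2$ locations, and accuracy forces it to have total mass $1$.

At a much larger scale, accuracy also forces the active mass to be spread over many more locations. The earlier mass must therefore be cancelled and replaced. Each repetition costs one negative and one positive unit.

*Proof of Theorem 4.2.* Fix an integer $q>1/\tau$. A small $\eta>0$ will be chosen at the end. Constants $C$ depend only on $q,r_0,K_0$, while constants $C_\eta$ may also depend on $\eta$.

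**Step 1: the distributions.** Put $B=dW^{-\tau}\ge1$ and $N=\lceil Be^{2/\eta}/\eta\rceil$. Let $D$ be the least integer with $D\ge\max\{q,D_0(q,\eta)\}$ and
$$
|\mathcal I|=\binom Dq\ge\eta^{-2q-3}W .
\tag{5.1}
$$
Then $DN+1\le C_\eta W^{1/q}B\le d$ for large $W$. We use coordinates $x_0$ and $x_{ij}$, with $i\le D$ and $j\le N$, and set all other coordinates to zero.

For $0<h\le1/2$, let $\rho_h$ be the law of
$$
x_0=1,\qquad x_{ij}=s\,t_i+z_{ij},\qquad s=he^{-U/\eta}.
$$
Here $U$ is uniform on $[0,1]$, the $z_{ij}$ are uniform on $[-1/2,1/2]$, and $U$, $t$ and the $z_{ij}$ are independent. This law is supported in $X$.

For a continuous function $g$ on $X$, define
$$
\Lambda_hg=\mathbb E_{s,z}\Big[s^{-1}\,\Psi\big[t\mapsto g(x(s,t,z))\big]\Big]\in\mathbb R^{\mathcal I}.
$$
The map $\Lambda_h$ is linear and vanishes on constants. By Lemma 5.1(a) and $s\ge he^{-1/\eta}$,
$$
\|\Lambda_hg\|_2+|(\Lambda_hg)(\mathcal I)|\le C_\eta h^{-1}\|g\|_{\rho_h}.
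\tag{5.2}
$$

**Step 2: one neuron.** Let $\|w\|_1=1$ and $\sigma_w(x)=\sigma(w\cdot x)$. We have $w\cdot x=s\,u\cdot t+Z$, where
$$
u_i=\sum_jw_{ij},\qquad Z=w_0+\sum_{i,j}w_{ij}z_{ij}.
$$
Define
$$
\varphi(w)=\psi(u,0),\qquad A_h(w)=\mathbb P(|Z|<s).
$$
The vector $\varphi(w)$ is nonnegative, has mass at most $1$, and does not depend on $h$. The number $A_h(w)\in[0,1]$ is nondecreasing in $h$.

By homogeneity, $\Lambda_h\sigma_w=\mathbb E\,\psi(u,Z/s)$. The density of $s$ is at most $\eta/s$. Conditioning on $Z$ and using Lemma 5.1(c), we get
$$
\|\Lambda_h\sigma_w-A_h(w)\varphi(w)\|_1\le C\,\mathbb E\Big[\frac{|Z|}s\mathbf 1_{\{s>|Z|\}}\Big]\le C\eta .
\tag{5.3}
$$

Let $w'=(w_{ij})$. Ball's theorem [1] states that every hyperplane section of a unit cube has volume at most $\sqrt2$. So if $w'\ne0$, the density of $Z$ is at most $\sqrt2/\|w'\|_2$, and $A_h(w)\le3h/\|w'\|_2$. Also
$$
\|\varphi(w)\|_1\le\|w'\|_1\le\sqrt{\|w\|_0}\,\|w'\|_2.
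$$
Therefore
$$
A_h(w)\,\|\varphi(w)\|_1\le3h\sqrt{\|w\|_0}.
\tag{5.4}
$$
This also holds when $w'=0$, since then $\varphi(w)=0$.

**Step 3: the target.** With $u^*$ from Lemma 5.1(e), let
$$
f(x)=\frac1{D!}\sum_{\pi}\sigma\Big(\sum_{i=1}^Du^*_{\pi(i)}\,\frac1N\sum_{j=1}^Nx_{ij}\Big),
$$
where $\pi$ runs over all permutations. This is a positive average.

Each of its neurons has $\mathbb EZ^2\le1/(12N)$. If $h^2\ge1/(4B)$, Chebyshev's inequality and the choice of $N$ give $A_h\ge1-\eta$ for these neurons. By symmetry, the average of their vectors $\varphi$ is $\|\psi(u^*,0)\|_1\,\bar\varphi$, where $\bar\varphi$ is the uniform probability vector on $\mathcal I$. Hence (5.3) gives
$$
\|\Lambda_hf-\bar\varphi\|_1\le C\eta\qquad\text{whenever }h^2\ge1/(4B).
\tag{5.5}
$$

**Step 4: the scales.** For $0\le l\le r\le r_0$, put
$$
R_r=\sqrt{W\varepsilon_r(B,W)}\ge1,\qquad h_{r,l}=\tfrac12R_r^{\,l-r}.
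$$
The definition of $\varepsilon_r$ gives $R_r^{2r}\le B$ and $R_r^{2r+2}\le W$, including when $r=0$. In particular (5.5) holds at all these scales. Let $\rho$ be the uniform mixture of the laws $\rho_{h_{r,l}}$.

Now fix $r$, $\theta$ and $c_0$ as in the theorem, and write $R=R_r$ and $h_l=h_{r,l}$. The error $g=f(\cdot;\theta)+c_0-f$ satisfies $\|g\|_\rho\le\sqrt c\,R/\sqrt W$. Since $\|g\|_{\rho_{h_l}}\le C\|g\|_\rho$, inequality (5.2) shows that $G_l=\Lambda_{h_l}g$ satisfies
$$
\|G_l\|_2+|G_l(\mathcal I)|\le C_\eta\sqrt c\,\frac R{h_l\sqrt W}\le C_\eta\sqrt c .
\tag{5.6}
$$
The last step uses $R/(h_0\sqrt W)=2R^{r+1}/\sqrt W\le2$.

**Step 5: counting cancellations.** Define
$$
V_l^\pm=\sum_k\max\{\pm a_k,0\}\,A_{h_l}(w_k)\,\varphi(w_k),\qquad V_l=V_l^+-V_l^- .
$$
Both $V_l^+$ and $V_l^-$ are nonnegative and entrywise nondecreasing in $l$, and $V_l^\pm(\mathcal I)\le\|\theta\|_\pm$. By (5.3), (5.5) and $\|\theta\|_{\mathcal P}\le K_0$,
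$$
\|V_l-\bar\varphi-G_l\|_1\le C\eta .
\tag{5.7}
$$

Below, $e$ denotes a quantity of the form $C\eta+C_\eta\sqrt c$, with constants that may change from line to line. From (5.6) and (5.7),
$$
V_l(\mathcal I)\ge1-e.
\tag{5.8}
$$

At most $Wh_l^2/\eta^2$ neurons have $\|w_k\|_0>\eta^2/h_l^2$. Let $S_l\subset\mathcal I$ be the union of the families that Lemma 5.1(d) assigns to them. Then
$$
|S_l|\le\eta^{-2q-2}Wh_l^2 .
$$
Each of these neurons contributes mass at most $C\eta|a_k|$ outside $S_l$. By (5.4), each other neuron contributes mass at most $3\eta|a_k|$ in total. Thus (5.8) gives
$$
V_l(S_l)\ge1-e .
\tag{5.9}
$$

For $l<r$, evaluate the next vector on the same set. By (5.7) and the Cauchy–Schwarz inequality,
$$
V_{l+1}(S_l)\le\frac{|S_l|}{|\mathcal I|}+\sqrt{|S_l|}\,\|G_{l+1}\|_2+C\eta .
$$
The first term is at most $\eta$ by (5.1). By the first inequality in (5.6), the second is at most $C_\eta\sqrt c\,Rh_l/h_{l+1}=C_\eta\sqrt c$. So
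$$
V_{l+1}(S_l)\le e.
\tag{5.10}
$$

Since $V_l^+$ cannot decrease, the drop from (5.9) to (5.10) must come from negative weights:
$$
V_{l+1}^-(\mathcal I)-V_l^-(\mathcal I)\ \ge\ (V_{l+1}^--V_l^-)(S_l)\ \ge\ V_l(S_l)-V_{l+1}(S_l)\ \ge\ 1-e .
$$
Summing over $l<r$ and then using (5.8), we obtain
$$
\|\theta\|_-\ge V_r^-(\mathcal I)\ge r-e,\qquad
\|\theta\|_+\ge V_r(\mathcal I)+V_r^-(\mathcal I)\ge r+1-e .
$$
Choose $\eta$, and then $c$, so that $e\le\Delta$. Finally choose $W_0$ as required in Step 1. ∎

*Proof of Theorem 4.1.* The upper bound is Theorem 3.2. For the lower bound, apply Theorem 4.2 with $r_0=r$, $K_0=K$ and $\Delta=(2r+1-K)/3$. An admissible network with squared error at most $c\,\varepsilon_r(dW^{-\tau},W)$ would have path norm at least $2r+1-2\Delta>K$, a contradiction. ∎

### 5.3 Proofs for the regularized estimator

We use the a posteriori bound of [5, Section 5.1].

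**Theorem 5.2 ([5]).** Suppose the loss is $1$-Lipschitz in the network output and bounded by $M$. With probability at least $1-\delta$, every two-layer network satisfies
$$
|L(\theta)-\hat L_n(\theta)|\le\lambda_n(\|\theta\|_{\mathcal P}+1)+M\sqrt{\frac2n\ln\frac{\pi^2(\|\theta\|_{\mathcal P}+1)^2}{3\delta}} .
$$

**Proposition 5.3.** Put $\gamma=\gamma(f^*)$, $\lambda'=5\lambda_n/4$ and $\zeta=\sqrt{\ln(4/\delta)/(2n)}$. With probability at least $1-\delta$, for all $W,r\ge1$ and $\lambda>0$, every minimizer $\hat\theta=\hat\theta_{W,\lambda}$ satisfies
$$
\begin{aligned}
&\tfrac12\|Tf(\cdot;\hat\theta)-f^*\|_\rho^2+(\lambda-\lambda')(\|\hat\theta\|_{\mathcal P}+1)\\
&\qquad\le8r^2\gamma^2\varepsilon_r(d,W)+(\lambda+\lambda')\big((2r-1)\gamma+1\big)+2\zeta .
\end{aligned}
\tag{5.11}
$$

*Proof.* Our loss is $1$-Lipschitz and bounded by $1/2$. We have $\sqrt{\ln v}\le v$ for $v\ge1$, and $\lambda_n\ge4/\sqrt n$. Hence Theorem 5.2 gives
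$$
|L(\theta)-\hat L_n(\theta)|\le\lambda'(\|\theta\|_{\mathcal P}+1)+\zeta\qquad\text{for all }\theta .
$$
Compare $\hat\theta$ with the network $\tilde\theta$ of Theorem 3.2. By minimality,
$$
L(\hat\theta)+(\lambda-\lambda')(\|\hat\theta\|_{\mathcal P}+1)\le L(\tilde\theta)+(\lambda+\lambda')(\|\tilde\theta\|_{\mathcal P}+1)+2\zeta .
$$
The risk $L(\theta)$ differs from $\frac12\|Tf(\cdot;\theta)-f^*\|_\rho^2$ by a constant, and truncation does not increase the distance to $f^*$. The bounds of Theorem 3.2 now give (5.11). ∎

*Proof of Theorem 4.3.* If $\lambda\ge2\lambda_n$, then $\lambda'\le\lambda$. Drop the second term on the left of (5.11) and minimize over $r$. ∎

*Proof of Theorem 4.4.* Decreasing $\tau$ enlarges the windows, so assume $\tau\le\alpha$. Fix a small $\nu\in(0,1/4)$. Take $f$ and $\rho$ from Theorem 4.2 with parameters $(r_0,\,4r_0,\,\nu,\,\tau/2)$, and set
$$
f^*(x)=\nu\,\sigma(x_0)+(1-2\nu)f(x).
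$$
Evaluation at $(1,\dots,1)$ shows that $\gamma(f^*)=1-\nu$. On the support of $\rho$ we have $\nu\le f^*\le1-\nu$.

Apply Proposition 5.3 with $\delta=1/W$. Since $n\ge W^2$, both $\lambda'$ and $\zeta$ are $O(\sqrt{\ln W}/W)$. Also $\varepsilon_r(d,W)\le2W^{-\beta_r}$. All three quantities are $o(\lambda)$, uniformly on the window (4.2). Thus (5.11) yields
$$
\|\hat\theta\|_{\mathcal P}\le(2r-1)(1-\nu)+o(1),\qquad \|Tf(\cdot;\hat\theta)-f^*\|_\rho^2=O(\lambda).
\tag{5.12}
$$

We next remove the truncation. For large $W$ we have $|f(x;\hat\theta)-f^*(x)|\le2r_0+1$ on $X$. At any point of the support where truncation is active, $|Tf(x;\hat\theta)-f^*(x)|\ge\nu$. Therefore
$$
\|f(\cdot;\hat\theta)-f^*\|_\rho^2\le\Big(\frac{2r_0+1}\nu\Big)^2\|Tf(\cdot;\hat\theta)-f^*\|_\rho^2=O(\lambda).
$$

Divide the outer weights of $\hat\theta$ by $1-2\nu$. The new network has path norm at most $4r_0$. Up to an additive constant, it approximates $f$ with squared error $O(\lambda)$. On the window (4.2),
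$$
\varepsilon_{r-1}(dW^{-\tau/2},W)\ge W^{-\beta_{r-1}-\tau/2}\ge W^{\tau/2}\lambda .
$$
So for large $W$, Theorem 4.2 applies with $r-1$ in place of $r$. It gives
$$
\|\hat\theta\|_+\ge(1-2\nu)(r-\nu),\qquad\|\hat\theta\|_-\ge(1-2\nu)(r-1-\nu).
$$
By (5.12), these two masses sum to at most $2r-1+o(1)$. They are therefore within $O(r_0\nu)+o(1)$ of $r$ and $r-1$, respectively. Since $\gamma(f^*)=1-\nu$, a sufficiently small $\nu$ completes the proof. ∎

**Remark 5.4.** Suppose we constrain the width to be at most $W$, as in [5], and allow dense neurons. Maurey's network is then admissible, with path norm at most $\gamma$ and squared error at most $\gamma^2/W$. The proof of (5.12) gives $\|\hat\theta\|_{\mathcal P}\le\gamma+o(1)$ on every window (4.2), so the higher plateaus disappear.

## 6. Conclusion

When size is measured by nonzero weights, the constant in the path norm bound determines the approximation exponent for Barron functions. Each improvement costs two units of the Barron norm, and in the worst case a partial payment leaves the exponent unchanged. Multilevel sampling has the optimal exponent at every fixed budget. On the targets constructed here, the regularized estimator is forced to use the same amount of cancellation.

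The results have three limitations. The lower bounds are worst-case over input distributions, and their constants deteriorate as $K$ approaches the next odd integer. For $d\le W^{r/(r+1)}$, the upper and lower bounds differ by a factor $W^{o(1)}$. Finally, the statistical results concern global minimizers, and we do not know whether practical pruning and retraining methods find them.

## Appendix A. Proof of Theorem 3.2

By scaling, assume $\gamma(f)=1$. If $W<8r$, then $16r^2\varepsilon_r(d,W)\ge1$ and the zero network suffices. Otherwise put
$$
W'=\frac W{8r}\ge1,\qquad b=\min\{d^{1/r},\,(W')^{1/(r+1)}\}\ge1 .
$$

Write $f(x)=\mathbb E[\varsigma\,\sigma(w\cdot x)]$ for a random pair with $\varsigma\in\{-1,1\}$ and $\|w\|_1=1$. Given this pair, draw independent vectors $v_1,v_2,\dots$, each equal to $\operatorname{sgn}(w_j)e_j$ with probability $|w_j|$. Let $w^{(k)}=k^{-1}\sum_{i\le k}v_i$ and $w^{(\infty)}=w$. Then $\|w^{(k)}\|_1\le1$ and $\|w^{(k)}\|_0\le\min\{k,d\}$.

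For $x\in X$, the variables $v_i\cdot x$ are bounded by $1$ and have conditional mean $w\cdot x$. Hence
$$
\mathbb E\big(w^{(k')}\cdot x-w^{(k)}\cdot x\big)^2\le\frac1k-\frac1{k'}\le\frac1k\qquad(k\le k'\le\infty).
\tag{A.1}
$$

Set $k_l=\lceil b^l\rceil$ for $1\le l\le r$, except that $k_r=\infty$ if $b=d^{1/r}$. In either case $\|w^{(k_l)}\|_0\le2b^l$. Define
$$
Y_1(x)=\varsigma\,\sigma(w^{(k_1)}\cdot x),\qquad
Y_l(x)=\varsigma\big[\sigma(w^{(k_l)}\cdot x)-\sigma(w^{(k_{l-1})}\cdot x)\big]\quad(2\le l\le r).
$$
We have $\mathbb EY_l(x)^2\le b^{1-l}$, by $|Y_1|\le1$ and (A.1).

For each $l$, average $n_l=\lceil W'/b^l\rceil\le2W'/b^l$ independent copies of $Y_l$. Take these averages independently for different $l$, and let $f(\cdot;\tilde\theta)$ be their sum. Every realization satisfies
$$
\|\tilde\theta\|_{\mathcal P}\le1+2(r-1),\qquad\|\tilde\theta\|_0\le\sum_{l=1}^r4b^ln_l\le8rW'=W .
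$$

At each $x$, the variance is at most $\sum_lb^{1-l}/n_l\le rb/W'$. The mean telescopes to $\mathbb E[\varsigma\,\sigma(w^{(k_r)}\cdot x)]$. If $k_r=\infty$, there is no bias. Otherwise $b^{r+1}=W'$, and (A.1) bounds the squared bias by $b^{-r}=b/W'$. Thus
$$
\mathbb E\,\|f(\cdot;\tilde\theta)-f\|_\rho^2\le\frac{(r+1)b}{W'}\le16r^2\varepsilon_r(d,W),
$$
and some realization satisfies this bound. ∎

## Appendix B. Proof of Lemma 5.1

The construction uses a higher-order form of the Margulis–Russo formula (see [17]). The integration by parts against a smooth prior is borrowed from the van Trees inequality [9].

**The functionals.** Let $\mathbb E_p$ denote expectation over $t$ given $p$, and set
$$
H_i=\frac{|t_i|-p}{p(1-p)},\qquad H_I=\prod_{i\in I}H_i .
$$
For a function $F$ of one coordinate,
$$
\mathbb E_p[H_iF(t_i)]=\frac{F(1)+F(-1)}2-F(0)=\frac d{dp}\mathbb E_pF(t_i).
\tag{B.1}
$$
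Fix a smooth probability density $\omega$ with compact support in $(1/4,1/2)$. Define
$$
(\Psi^0F)_I=(-1)^{q+1}\,2\pi\int\omega(p)\,\mathbb E_p[H_IF]\,dp,\qquad\psi^0(u,y)=\Psi^0[t\mapsto\sigma(u\cdot t+y)].
$$
This map commutes with permutations. By (B.1), it vanishes on all affine functions of $t$. We first prove (a), (c) and (d) for $\Psi^0$, and then normalize it.

**Property (a).** Under $\mathbb E_p$, the $H_I$ are orthogonal, with $\mathbb E_pH_I^2\le(16/3)^q$. Bessel's inequality gives $\|\Psi^0F\|_2\le C(\mathbb EF^2)^{1/2}$.

The law of each coordinate is affine in $p$. The product rule and (B.1) therefore give
$$
\sum_{I\in\mathcal I}\mathbb E_p[H_IF]=\frac1{q!}\frac{d^q}{dp^q}\mathbb E_pF .
$$
After $q$ integrations by parts,
$$
|(\Psi^0F)(\mathcal I)|\le\frac{2\pi}{q!}\int|\omega^{(q)}(p)|\,\mathbb E_p|F|\,dp\le C(\mathbb EF^2)^{1/2}.
$$

**Positivity.** Put $\chi_i=1-\cos(\xi u_i)$. Then $\mathbb E_pe^{\mathrm i\xi u_it_i}=1-p\chi_i$ and $\mathbb E_p[H_ie^{\mathrm i\xi u_it_i}]=-\chi_i$. Inserting the identity
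$$
\sigma(v)=\frac v2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\xi v}{\xi^2}\,d\xi
$$
into the definition, we obtain
$$
\psi^0_I(u,y)=\int_{\mathbb R}\cos(\xi y)\,Q_I(\xi)\,\frac{d\xi}{\xi^2},\qquad
Q_I(\xi)=\int\omega(p)\prod_{i\in I}\chi_i\prod_{i\notin I}(1-p\chi_i)\,dp .
\tag{B.2}
$$
Since $0\le p\chi_i\le1$, we have $Q_I\ge0$ and hence $\psi^0(u,0)\ge0$.

Consider a random set that contains each $i$ independently with probability $p\chi_i$. It equals $I$ with probability $p^q\prod_{i\in I}\chi_i\prod_{i\notin I}(1-p\chi_i)$. For any $J\subset\{1,\dots,D\}$, the probability that it is not contained in $J$ is at most
$$
\sum_{i\notin J}p\chi_i\le\xi^2\|u_{J^c}\|_2^2/4.
$$
As $p\ge1/4$, it follows that
$$
\sum_{I\not\subset J}Q_I(\xi)\le4^q\min\{1,\ \xi^2\|u_{J^c}\|_2^2/4\}.
\tag{B.3}
$$
Integrating against $\xi^{-2}\,d\xi$ gives
$$
\sum_{I\not\subset J}\psi^0_I(u,0)\le2\cdot4^q\,\|u_{J^c}\|_2 .
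\tag{B.4}
$$

**Property (c).** By (B.2), and (B.3) with $J=\emptyset$,
$$
\|\psi^0(u,y)-\psi^0(u,0)\|_1\le4^q\int_{\mathbb R}\frac{1-\cos\xi y}{\xi^2}\,d\xi=4^q\pi|y| .
$$
If $|y|\ge1\ge\|u\|_1$, then $\sigma(u\cdot t+y)$ is affine in $t$, so $\psi^0(u,y)=0$.

**Property (d).** Take $J=\{i:|u_i|>\eta^2\}$. Then $|J|\le\eta^{-2}$ and $\|u_{J^c}\|_2\le\eta$. At most $\eta^{-2q}$ members of $\mathcal I$ are contained in $J$, and (B.4) bounds the mass of the rest.

**Properties (b) and (e).** Let
$$
\kappa=\sup\big\{\|\psi^0(u,0)\|_1:\ D\ge q,\ u\in\mathbb R^D,\ \|u\|_1=1\big\}.
$$
By (B.4) with $J=\emptyset$, we have $\kappa\le2\cdot4^q$. Taking $D=q$ and $u=(1/q,\dots,1/q)$ in (B.2) shows that $\kappa>0$. Since $\omega$ is fixed, $\kappa$ depends only on $q$.

Set $\Psi=\Psi^0/\kappa$. Properties (a), (c) and (d) are preserved, and (b) follows from positivity and homogeneity. By (B.2), the quantity $\|\psi^0(u,0)\|_1$ is unchanged if we replace each $u_i$ by $|u_i|$ or append zeros to $u$. A near-maximizer in the definition of $\kappa$ therefore gives (e). ∎
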